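# Limits of Blind Signal Recovery: Stationary Band-Limited Densities of Low Markov Order Are Gaussian

Claude

*Autonomous unpublished manuscript*

## Abstract

Blind recovery of signal domains has been proposed for latent signals that are stationary over a continuous torus, band-limited, Markov on the sampling lattice, and non-Gaussian. We show that these priors conflict. Suppose the Nyquist samples of a stationary band-limited field, on a lattice of odd side $N$, have a density. If they form a Markov random field of order below $(N-1)/3$, they are Gaussian. No smoothness or positivity is assumed. If the density is log-concave, or the samples contain independent white Gaussian noise, one conditionally independent pair of sites already forces Gaussianity. One pair is not enough in general: on large circles, we construct non-Gaussian examples whose Markov graph omits a constant fraction of all edges. For smooth, well-conditioned convex energies and $4q+2\le N$, we bound the non-Gaussianity per site by $e^{O(q)}$ times the variance of the interactions beyond range $q$. An example on the circle shows that an exponential factor is necessary. These results limit every learned linear recovery map, even when the symmetry is known.

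## 1 Introduction

Sampled signals are commonly described with two priors. Stationarity says that the statistics do not depend on where the sampling grid is placed. Locality says that each sample interacts directly with its neighbors only. Blind inverse problems need a third prior, non-Gaussianity, because Gaussian data do not reveal the phase of an unknown filter.

The paper *Blind Recovery of Signal Domains via Unsupervised Symmetry Discovery* (Anonymous, 2027), called BRSD below, combines all three. It projects a continuous stationary field onto a frequency band, samples it, and assumes that the samples form a Markov random field (MRF). Under a non-Gaussian curvature condition and further hypotheses, its Propositions F.9 and F.11 give recovery for Markov orders up to $N/2-1$. It is natural to ask how far these hypotheses can be weakened.

In this paper, we show that the obstacle lies in the data model. The Markov property must hold on every fractional translate of the grid at once, and the resulting constraints are overdetermined. The contributions are as follows.

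- **A linear lower bound on the Markov order:** A non-Gaussian stationary density has order at least $(N-1)/3$. On the infinite lattice, any finite order forces Gaussian conditional laws, provided these have positive densities (Section 5).
- **Limits on approximate locality and recovery:** For smooth, well-conditioned convex energies, weak long-range interactions force near-Gaussianity, uniformly in the lattice size. This yields a sample lower bound for linear recovery (Section 5).
- **Examples:** On the circle, a small constant fraction of missing edges does not force Gaussianity, and the approximate bound must lose a factor exponential in the range (Section 6).

## 2 Related Work

**Characterizations of the Gaussian law.** The Darmois–Skitovich theorem derives Gaussianity from the independence of linear forms (Kagan et al., 1973). It settles our question for independent samples, which is Markov order zero, and we borrow its finite-difference method. Baldi et al. (2007) characterize Gaussian invariant fields through independent Fourier coefficients. Conditional independence is known to be restrictive for elliptical laws (Baba et al., 2004), whose symmetry group is a full orthogonal group. We combine conditional independence with translations alone.

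**Continuous symmetry on lattices.** The closest earlier work comes from lattice field theory. Kato et al. (2008) show that a nontrivial local product and a nontrivial local difference operator, both translation invariant, cannot satisfy the Leibniz rule. Lewis et al. (2023) show that shift-invariant quadratic Hamiltonians are invariant under band-limited fractional shifts, and note that higher-order ones need not be. We treat arbitrary densities, interaction ranges proportional to the lattice, and approximate locality.

**Blind deconvolution.** The loss of phase for Gaussian inputs is classical (Benveniste et al., 1980). We quantify it with the change-of-measure argument of Russo & Zou (2016). The new step is to deduce Gaussianity, exact or approximate, from stationarity and locality.

## 3 Problem Setting

**Band-limited signals.** Let $N\ge3$ be odd, $\Lambda=\mathbb Z_N^P$ and $d=N^P$. Each $f\in\mathbb R^\Lambda$ is the sample vector of a unique trigonometric polynomial $f(t)$ on $(\mathbb R/N\mathbb Z)^P$ with frequencies $\omega_m=2\pi m/N$, where $|m|_\infty\le(N-1)/2$. This is the full-band model of BRSD, with sampling by evaluation on the grid.

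**Probes and translations.** Define $\delta_t\in\mathbb R^\Lambda$ by $f(t)=\langle\delta_t,f\rangle$, and write $\partial_t$ for the derivative in the direction $\delta_t$. The translations $(\tau_sf)(t)=f(t-s)$ are orthogonal and satisfy $\tau_s\delta_t=\delta_{t+s}$. The probes on any coset $s+\Lambda$ therefore form an orthonormal basis. Probes are tensor products over the axes. On one axis, any $N$ probes at distinct points are linearly independent, by the Vandermonde determinant.

**Stationarity.** A random vector $F\in\mathbb R^\Lambda$ is *stationary* if $\tau_sF\overset d=F$ for every real $s$. Band-limiting and sampling a stationary field on the torus always produces such a vector. If $F$ has density $e^{-E}$, we call $E$ its *energy*.

**Locality.** A lag $r\ne0$ is *missing* if $F_0$ and $F_r$ are conditionally independent given all other sites. In an MRF of order $q$, every lag with circular distance $|r|_\infty>q$ is missing. Let
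$$R=\{a\in\mathbb Z_N\setminus\{0\}:\ \text{every lag }r\text{ with }r_1=a\text{ is missing}\}.$$
For $P=1$, this is the set of missing lags. Order $q$ gives $|R|\ge N-1-2q$.

**Leakage and negentropy.** For a smooth energy, the *leakage* beyond range $q$ is
$$\ell_q=\frac1d\sum_{i,j\in\Lambda:\ |i-j|_\infty>q}\operatorname{Var}\big(\partial_i\partial_jE(F)\big).$$
It vanishes for an MRF of order $q$. It is a centered version of the Hessian score of Baptista et al. (2024). The *negentropy* $D$ is the Kullback–Leibler divergence of $F$ from the Gaussian with the same mean and covariance.

## 4 Methodology

For a smooth energy, a missing lag gives $\partial_0\partial_rE=0$. Stationarity extends this to
$$\partial_t\partial_{t+r}E=0\qquad\text{for every real }t.\tag{1}$$
Take $P=1$ and three points $t_1,t_2,t_3$ on different translates of the grid. The trigonometric polynomial $t\mapsto\partial_t\partial_{t_1}\partial_{t_2}\partial_{t_3}E$ vanishes on the three disjoint sets $t_j+R$. If $3|R|\ge N$, it vanishes identically. Then $E$ has degree at most three, and integrability makes it quadratic.

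Each further result needs another ingredient. For arbitrary densities, a geometric argument shows that the zero set is null. For approximate locality, we replace zero counting by a Turán inequality and recover second derivatives from third derivatives, as in the proof of Korn's inequality (Duvaut & Lions, 1976). For the examples, polynomial solutions of (1) are easy to find, and the difficulty is to make one nonnegative.

## 5 Lower Bounds and Identifiability

This section states the results. Complete proofs are in Appendices B–E.

**Theorem 1 (Lower bound on the Markov order).** *Let $F$ be stationary, with a density $p$ and at least one missing lag.*

*(a) Almost everywhere, $p=e^{-E}$ for a polynomial $E$. If $R\neq\emptyset$, then $\deg E\le\lceil N/|R|\rceil$.*

*(b) If $|R|\ge N/3$, then $F$ is Gaussian. In particular, this holds for every MRF of order $q<(N-1)/3$.*

*(c) $F$ is Gaussian if $p$ is log-concave, or if $F$ is a stationary vector plus independent white Gaussian noise of positive variance.*

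*(d) The span of the Hessians $\nabla^2E(f)$ contains no matrix of rank one.*

The density assumption is necessary. A sinusoid with a uniformly random phase is stationary, non-Gaussian, and determined at each site by its two neighbors.

**Consequences for BRSD.** The curvature condition of its Proposition F.9 asks for a rank-one matrix in the span of the Hessians. By (d), no density in the model above satisfies this condition unless its Markov graph is complete. By (b), no weaker non-Gaussianity condition can be satisfied below order $(N-1)/3$. Its symmetry-maximality assumption also fails in that range: $-I$ preserves a centered Gaussian law but is not a translation.

**Flat domains.** The obstruction does not come from periodicity.

**Theorem 2 (Infinite lattice).** *Let $F$ be a strictly stationary, mean-square continuous field on $\mathbb R^P$, with spectral measure concentrated in $(-\pi,\pi)^P$. Suppose the law of $F(0)$ given all other integer samples has a strictly positive density that depends only on the samples within distance $q<\infty$. Then this conditional law is almost surely Gaussian, with constant variance and affine mean.*

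**Approximate locality.** Real data are at best approximately Markov, so we also give a stable version.

**Theorem 3 (Leakage controls negentropy).** *Let $F$ be stationary, with a smooth energy whose derivatives of every order at least two are bounded. Suppose $\alpha I\preceq\nabla^2E\preceq\beta I$ with $\alpha>0$, and put $\kappa=\beta/\alpha$. If $4q+2\le N$, then*
$$\frac Dd\le\frac{\kappa\,3^{16q+8}}{2\alpha^2}\,\ell_q .$$

**Signal recovery.** Let $F$ be centered and stationary, with nonsingular covariance $\Sigma$, and put $d_{\rm eff}=\operatorname{tr}\Sigma/\|\Sigma\|$. Let $A$ be a random all-pass filter. It multiplies each conjugate pair of Fourier modes by an independent uniform phase and its conjugate, and the constant mode by an independent uniform sign. Thus $A$ is orthogonal and commutes with translations, so the symmetry is already known.

We score a nonzero matrix $W$ by its population correlation with the signal after alignment:
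$$\operatorname{score}(W,A)=\max_{g\in\mathcal G}\frac{\mathbb E\langle WAF,gF\rangle}{(\mathbb E\|WAF\|^2\,\mathbb E\|F\|^2)^{1/2}}.$$
Here $\mathcal G$ is any finite set of orthogonal matrices. Allowing signs, lattice shifts, reflections and axis permutations gives $|\mathcal G|\le2^{P+1}P!\,d$.

**Theorem 4 (Limit on linear recovery).** *Any procedure that knows the law of $F$ and computes $W$ from $n$ independent samples of $AF$ satisfies*
$$\mathbb E\operatorname{score}(W,A)\le\sqrt{\frac{2(nD+\log|\mathcal G|)}{d_{\rm eff}}}.$$
*Under Theorem 1(b) or (c), $D=0$ and the bound does not depend on $n$. Under the hypotheses of Theorem 3,*
$$\mathbb E\operatorname{score}(W,A)\le\left(\frac{\kappa^2\,3^{16q+8}}{\alpha^2}\,n\ell_q+\frac{2\kappa\log|\mathcal G|}{d}\right)^{1/2}.$$

For fixed $P,q,\alpha,\beta$, the alignments above and large $d$, a constant correlation therefore requires $n=\Omega(1/\ell_q)$ samples. Recovery depends on the interactions that violate the Markov prior.

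## 6 Examples

**Theorem 5 (Limits of the lower bounds).** *Let $P=1$.*

*(a) There is an absolute constant $L_0$ with the following property. For every odd $L\ge L_0$ and every odd multiple $N$ of $L$, some stationary density has an energy of degree four and misses every lag $r\equiv(L\pm1)/2\pmod L$.*

*(b) There is an absolute constant $c>0$ with the following property. For every $q\ge4$ and odd $N\ge4q+2$, some non-Gaussian field satisfies the hypotheses of Theorem 3 with $\alpha=1/2$ and $\beta=2$, and has $D/d\ge c\,\pi^qq^{-2}\ell_q$.*

Taking $L=N$ in (a) gives a non-Gaussian MRF of order $(N-3)/2$, the largest order that BRSD allows. Keeping $L$ fixed gives $2N/L$ missing lags. Hence the threshold $N/3$ in Theorem 1(b) cannot be replaced by $o(N)$. The constructions are in Appendix F.

## 7 Discussion

For fields with a density, continuous stationarity, band-limiting, short-range Markov structure and non-Gaussianity cannot all hold. A recovery theory must relax one of them, for instance by assuming invariance under integer shifts only. Our results do not contradict the experiments of BRSD, whose data do not satisfy all these idealizations.

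We have determined orders of growth but not the best constants. On large circles, the least Markov order of a non-Gaussian stationary density lies between $(N-1)/3$ and $(N-3)/2$. Its exact value and the best base of the exponential in Theorem 3 remain open.

# Theoretical Analysis

## A Overview of the Analysis

We write $\Delta_wE(f)=E(f+w)-E(f)$, and use four published results.

**Variance representation** (Helffer & Sjöstrand, 1994). Let $\mu$ have an energy as in Theorem 3, and let $\mathcal L=-\sum_i\partial_i^2+\nabla E\cdot\nabla$, a nonnegative self-adjoint operator on $L^2(\mu)$. For smooth $u$ with bounded derivatives,
$$\operatorname{Var}_\mu u=\langle\nabla u,(\mathcal L+\nabla^2E)^{-1}\nabla u\rangle_{L^2(\mu)}.\tag{2}$$
In particular, $\operatorname{Var}u\le\alpha^{-1}\mathbb E\|\nabla u\|^2$. Linear functions give $\beta^{-1}I\preceq\Sigma\preceq\alpha^{-1}I$.

**Logarithmic Sobolev inequality** (Gross, 1975). If $\gamma$ is Gaussian with precision at least $\alpha I$, then $\mathrm{KL}(\mu\|\gamma)\le(2\alpha)^{-1}\mathbb E_\mu\|\nabla\log(d\mu/d\gamma)\|^2$.

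**Change of measure** (Donsker & Varadhan, 1975). For bounded $Z$, $\mathbb E_{\mathbb P}Z\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^Z$.

**Finite de Finetti theorem** (Christandl et al., 2007). Let $\psi\in(\mathbb C^2)^{\otimes m}$ be a symmetric unit vector. The partial trace of $\psi\psi^*$ onto six factors is within $O(1/m)$ in trace norm of $\int(uu^*)^{\otimes6}d\nu(u)$, for some probability measure $\nu$ on the unit sphere of $\mathbb C^2$.

## B Analysis of Exact Conditional Independence

### B.1 Polynomial Energies

The first lemma is a classical form of Fréchet's theorem.

**Lemma B.1 (Vanishing differences).** *Let $E:\mathbb R^d\to\mathbb R$ be Borel, with $\Delta_w^kE(f)=0$ for almost every $(f,w)$. Then $E$ agrees almost everywhere with a polynomial of degree less than $k$.*

*Proof.* Let $B_\rho$ be the centered ball of radius $\rho$. Choose $h$ so that $\{|E|>h\}\cap B_{\rho+k}$ has measure below $|B_1|/k$. For $f\in B_\rho$, the set of $w\in B_1$ with $|E(f+jw)|\le h$ for all $1\le j\le k$ has positive measure. The difference equation then gives $|E(f)|\le2^kh$ for almost every $f\in B_\rho$. So $E$ is locally integrable. Its mollifications satisfy the equation for all $f$ and $w$, so their $k$-th directional derivatives vanish. They are polynomials of degree less than $k$, and they converge to $E$ locally in $L^1$. ∎

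A pair of unit vectors $(u,v)$ *splits* a density $p$ if $p=ab$ almost everywhere, where $a,b:\mathbb R^d\to[0,\infty)$ are Borel, $a$ is constant along $u$, and $b$ is constant along $v$. A *transversal* of a list of pairs selects one member from each pair.

**Lemma B.2 (Full support).** *Suppose $(u_1,v_1),\dots,(u_K,v_K)$ split $p$, and every transversal spans $\mathbb R^d$. Then $p>0$ almost everywhere.*

*Proof.* Let $\mathcal N_0$ be the null set on which some factorization $p=a_ib_i$ fails. Form $\mathcal N_{j+1}$ by adding to $\mathcal N_j$ every point whose line in one of the $2K$ directions meets $\mathcal N_j$ in positive length. By Fubini's theorem, $\mathcal N=\bigcup_j\mathcal N_j$ is null. For $f\notin\mathcal N$, each of these lines through $f$ meets $\mathcal N$ in zero length.

Suppose $Z=\{p=0\}\setminus\mathcal N$ is nonempty. At $f\in Z$, call $u_i$ *free* if $a_i(f)=0$, and call $v_i$ free if $b_i(f)=0$. The free directions contain a transversal, so they span. Almost every point of a free line through $f$ lies in $Z$.

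*The set $Z$ is dense.* By compactness, there is $\theta<1$ such that, for every $w\neq0$, every transversal has a member $u$ with $\operatorname{dist}(w,\mathbb Ru)<\theta\|w\|$. Moving along a free line, we can therefore stay in $Z$ while reducing the distance to any target by the factor $\theta$. Repeating this step proves density.

*The set $Z$ occupies a fixed fraction of every ball.* Starting from $f\in Z$, take $d$ steps with independent signed lengths uniform in $[-\rho,\rho]$. At each step, use the first free direction that is linearly independent of those already used. The endpoint lies in $Z$ almost surely. Some ordered basis is used with probability at least $(2K)^{-d}$, and there are finitely many such bases. Hence $|Z\cap(f+B_{d\rho})|\ge c\rho^d$, with $c>0$ independent of $f$ and $\rho$. Since $Z$ is dense, every ball of radius $2d\rho$ contains at least this much of $Z$.

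Thus $\{p>0\}$ has no Lebesgue density point. This contradicts $\int p=1$. ∎

**Proposition B.3 (Splitting forces a polynomial energy).** *Under the hypotheses of Lemma B.2, $E=-\log p$ agrees almost everywhere with a polynomial.*

*Proof.* By Lemma B.2, $E$ is finite almost everywhere. The factorizations give $\Delta_{su_i}\Delta_{tv_i}E=0$ almost everywhere, for all real $s,t$.

Fix $w$ and work in the commutative algebra generated by translations. Expand $w$ in a transversal and telescope. This writes $\Delta_w$ as a sum of terms, each a translation times a difference along a member of that transversal. Multiply these expressions over all $2^K$ transversals.

In each resulting term, the directions that occur meet every transversal. They must include both members of some pair, since otherwise a transversal would avoid them. Every term therefore annihilates $E$. So $\Delta_w^{2^K}E=0$ almost everywhere, and Lemma B.1 applies. ∎

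### B.2 Proof of Theorem 1

**(a)** Let $r$ be missing. Conditional independence says that $(\delta_0,\delta_r)$ splits $p$. By stationarity, so does every $(\delta_t,\delta_{t+r})$.

Let $t$ range over the half-integer grid. If $g$ is orthogonal to a transversal, then $g(t)g(t+r)=0$ on that grid. The product has at most $2N-1$ consecutive frequencies per axis, and the grid has $2N$ points per axis. So the product vanishes identically, and analyticity gives $g=0$. Proposition B.3 now makes $E$ a polynomial. It is invariant under every $\tau_s$ and satisfies (1) for every missing lag.

Suppose $k|R|\ge N$. Choose $k$ cosets $s_j+\Lambda$ whose first coordinates are distinct modulo 1, and choose $t_j\in s_j+\Lambda$. By (1), the polynomial $\partial_{t_1}\cdots\partial_{t_k}E$ is annihilated by every $\partial_{t_j+r}$ with $r_1\in R$. These directions span $\delta_x\otimes\mathbb R^{N^{P-1}}$ for $k|R|$ distinct points $x$ of the first axis, so they span $\mathbb R^\Lambda$. The polynomial is therefore constant. Each $\delta_{t_j}$ ranges over a basis, so $\deg E\le k$.

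**(b)** Let $Q$ be the leading form of $E$. If $Q$ were negative somewhere, $E$ would tend to $-\infty$ in an open cone and $p$ would not be integrable. So $Q\ge0$ and $\deg E$ is even. When $3|R|\ge N$, part (a) gives $\deg E\le3$, so $F$ is Gaussian. Finally, $q<(N-1)/3$ means $3q\le N-2$, which gives $3(N-1-2q)\ge N$.

**(c)** With additive white noise, $p(f)\ge ce^{-C\|f\|^2}$ for some $c,C>0$. Together with $Q\ge0$, this excludes $\deg E>2$.

Now let $p$ be log-concave, and suppose $\deg E\ge4$. Then $Q$ is convex, being a limit of rescalings of $E$, and it satisfies (1). Write $f(t)=\sum_mc_me^{\mathrm i\omega_m\cdot t}$, so that
$$\partial_t=d^{-1}\sum_me^{-\mathrm i\omega_m\cdot t}\,\partial/\partial c_m.$$
Let $m$ be the lexicographically largest index for which $Q$ depends on $c_m$. The coefficient of $e^{-2\mathrm i\omega_m\cdot t}$ in (1) gives $\partial^2Q/\partial c_m^2=0$. By conjugation, the same holds for $-m$.

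Since $\deg Q\ge4$, the form $Q$ vanishes at every real signal $w$ with frequencies $\pm m$. Convexity gives $Q(f+w)\le(1-\lambda)Q(f/(1-\lambda))$ for $0<\lambda<1$. Letting $\lambda\to0$, and using both $w$ and $-w$, we get $Q(f+w)=Q(f)$. This contradicts the choice of $m$.

**(d)** By (1), every matrix $H$ in the span satisfies $\delta_t^\top H\delta_{t+r}=0$ for all $t$. For $H=\pm gg^\top$, this reads $g(t)g(t+r)\equiv0$, so $g=0$. ∎

## C Analysis of the Infinite Lattice

*Proof of Theorem 2.* Put $X_n=F(n)$ and $Y_n=F(n+(\frac12,\dots,\frac12))$. The two sequences have the same law.

The Fourier series of $e^{\mathrm i\xi t}$ converges boundedly on $(-\pi,\pi)$. Hence the sinc interpolation series for $F$ converge in mean square. Along a subsequence of cutoffs they converge almost surely at all sites. Thus $Y=SX$ and $X=S'Y$ almost surely, for measurable linear maps $S,S'$ whose domains contain all finitely supported sequences.

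Let $h$ be the log conditional density, viewed as a function on the window $\{|j|_\infty\le q\}$. Let $e_n$ be the unit sequence at $n$, and consider the shifts of $(X,Y)$ given by
$$u=a(e_n,Se_n),\qquad u'=a'(e_{n'},Se_{n'}),\qquad v=c(S'e_0,e_0).$$
By positivity, subtracting any of them gives an equivalent law. The log Radon–Nikodym derivative $\rho_u$ depends only on the window of $X$ around $n$. Likewise, $\rho_v=\Delta_{ce_0}h$, evaluated on the window of $Y$ around $0$.

Computing the derivative for $u+v$ in both orders gives $\Delta_u\rho_v=\Delta_v\rho_u$ almost surely. If $|n-n'|_\infty>q$, then $\Delta_{u'}\rho_u=0$. Therefore
$$\Delta_{u'}\Delta_u\rho_v=0\quad\text{almost surely}.$$

Let $n$ and $n'$ range over two distant cubes with $2q+1$ sites per side. For each cube, the restrictions of the vectors $Se_n$ to the window form a basis, because their matrix is a tensor product of Cauchy matrices up to signs and scale. The law of the window is equivalent to all its translates, and hence to Lebesgue measure. Telescoping shows that every second difference of $\Delta_{ce_0}h$ vanishes almost everywhere. By Lemma B.1, $\Delta_{ce_0}h$ is affine.

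In particular, $\Delta_{ce_0}^3h=0$ almost everywhere for each $c$. Fubini's theorem and Lemma B.1 give $h=-\frac12h_2y_0^2+h_1y_0+h_0$, with coefficients depending on the other sites. Since $\Delta_{e_0}h=-h_2y_0-h_2/2+h_1$ is affine, $h_2$ is constant and $h_1$ is affine. ∎

## D Analysis of Approximate Locality

The next lemma uses the extrapolation method of Turán (1984).

**Lemma D.1 (Concentration on two grids).** *Let $I,J\subset\mathbb Z_N$ have size $s$, with $2s\le N$, and put $\lambda=3^{-8s}$. Every band-limited $g$ on one axis, with values in a Hilbert space, satisfies*
$$\sum_{n\notin I}\|g(n)\|^2+\sum_{n\notin J}\|g(n+\tfrac12)\|^2\ge2\lambda\sum_n\|g(n)\|^2.$$

*Proof.* It suffices to treat scalar $g$. Let $x\in\mathbb C^{2N}$ list its values on the half-integer grid, so that $\|x\|^2=2\sum_n|g(n)|^2$. The unitary Fourier transform of $x$ is supported on a set $B$ of $N$ consecutive frequencies.

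Let $u$ be the restriction of $x$ to the $k=2s$ points of $I\cup(J+\frac12)$. Then $\hat u(\nu)=\sum_{j=1}^ka_jz_j^\nu$ with $|z_j|=1$. Put $h=\lfloor N/k\rfloor$, so that $(N+1)/2\le kh\le N$.

Reduce $y^l$ modulo $\prod_j(y-z_j^h)$. In Newton's form of the remainder, the $i$-th divided difference has modulus at most $\binom li$. It multiplies a polynomial whose coefficients have absolute sum at most $2^i$. Therefore
$$\hat u(\nu+lh)=\sum_{i<k}\gamma_{l,i}\,\hat u(\nu+ih),\qquad\sum_i|\gamma_{l,i}|\le3^l.$$

Apply this to the last $k$ blocks of length $h$ in $B^c$. The next $k$ blocks, indexed by $k\le l<2k$, cover at least half of $B$. On block $l$, the norm of $\hat u$ is at most $3^l\|\hat u\|_{B^c}$. Repeating the argument from the other end of $B^c$ gives
$$\|u\|^2\le\Big(1+2\sum_{l=k}^{2k-1}9^l\Big)\|\hat u\|_{B^c}^2\le\lambda^{-1}\|\hat u\|_{B^c}^2.$$
Hence $\|u\|^2=\langle u,x\rangle\le\sqrt{1-\lambda}\,\|u\|\|x\|$. It follows that $\|x-u\|^2=\|x\|^2-\|u\|^2\ge\lambda\|x\|^2$. ∎

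*Proof of Theorem 3.* Define the Hilbert norm $\|w\|_*^2=\langle w,(\mathcal L+\beta)^{-1}w\rangle$. We have
$$(\mathcal L+\beta)^{-1}\preceq(\mathcal L+\nabla^2E)^{-1}\preceq(\mathcal L+\alpha)^{-1}\preceq\kappa(\mathcal L+\beta)^{-1}.$$
So (2) gives
$$\sum_{k\in\Lambda}\|\partial_ku\|_*^2\le\operatorname{Var}u\le\kappa\sum_{k\in\Lambda}\|\partial_ku\|_*^2.\tag{3}$$

Let $w(x,y,z)=\|\partial_x\partial_y\partial_zE\|_*^2$. This function is symmetric. It is invariant under simultaneous real translations, because $\tau_s$ is orthogonal and preserves $\mu$. By Parseval's identity, its sum over one argument is the same on every coset of $\Lambda$.

Let $T$ be the sum of $w$ over $\Lambda^3$, and let $T_{\rm far}$ be the part with $|x_1-y_1|>q$. Let $V=\sum_{i,j}\operatorname{Var}(\partial_i\partial_jE)$. By (3), $T_{\rm far}\le d\ell_q$ and $V\le\kappa T$.

Fix $y\in\Lambda$, $z\in\Lambda+\frac12e_1$ and integers $x_2,\dots,x_P$. Apply Lemma D.1 to $x_1\mapsto\partial_x\partial_y\partial_zE$, with the windows of radius $q$ around $y_1$ and $z_1$. Now sum over the fixed variables. By the three properties of $w$, each of the two sums on the left becomes $T_{\rm far}$. Thus $T_{\rm far}\ge3^{-16q-8}T$, and
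$$V\le\kappa\,3^{16q+8}\,d\ell_q.$$

Finally, put $H=\mathbb E\nabla^2E\succeq\alpha I$ and $\gamma=\mathcal N(\mathbb EF,H^{-1})$. The vector $\nabla E(F)-H(F-\mathbb EF)$ is centered. By the variance bound following (2), its mean square is at most $V/\alpha$. The logarithmic Sobolev inequality gives $\mathrm{KL}(\mu\|\gamma)\le V/(2\alpha^2)$. Matching moments minimizes this divergence among Gaussians, so $D\le V/(2\alpha^2)$. ∎

## E Analysis of Signal Recovery

*Proof of Theorem 4.* Let $\chi_m$ be the unit Fourier modes, with $A\chi_m=\zeta_m\chi_m$ and $\Sigma\chi_m=\sigma_m^2\chi_m$. Since $A\Sigma A^\top=\Sigma$, the correlation for fixed $W$ and $g$ is $Z=\sum_mb_m\zeta_m$, where
$$b_m=\frac{\sigma_m\,\chi_m^*g^\top W\Sigma^{1/2}\chi_m}{\|W\Sigma^{1/2}\|_F\sqrt{\operatorname{tr}\Sigma}},\qquad b_{-m}=\bar b_m,\qquad\sum_m|b_m|^2\le\frac1{d_{\rm eff}}.$$
A uniform phase satisfies $\mathbb Ee^{2a\cos\theta}\le e^{a^2}$, and a uniform sign satisfies $\mathbb Ee^{a\zeta_0}\le e^{a^2/2}$. Hence $\mathbb Ee^{\lambda Z}\le e^{\lambda^2/(2d_{\rm eff})}$.

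Let $\mathbb P$ be the joint law of $A$, the samples and $W$. Let $\mathbb Q$ be the same law with the latent samples replaced by samples of $\mathcal N(0,\Sigma)$. Then $\mathrm{KL}(\mathbb P\|\mathbb Q)=nD$, and $W$ is independent of $A$ under $\mathbb Q$. Changing measure gives, for $\lambda>0$,
$$\lambda\,\mathbb E_{\mathbb P}\operatorname{score}\le nD+\log|\mathcal G|+\frac{\lambda^2}{2d_{\rm eff}}.$$
Optimizing over $\lambda$ proves the first bound. The second follows from Theorem 3 and $d_{\rm eff}\ge d/\kappa$. ∎

## F Analysis of the Examples

### F.1 A Nonnegative Quartic Form

We use a polynomial that vanishes on shifted diagonals, of the kind studied by Feigin et al. (2003). We obtain nonnegativity with a binomial multiplier, in the spirit of Quillen (1968). Our form has zeros, so it needs a separate analysis near them.

Fix $b\in[1,2]$ and let $k(x)=x^{-1}+b+x=\sum_jk_jx^j$. Put
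$$B_a=\binom{2n}{n+a},\qquad\sigma_a=B_{a-1}+bB_a+B_{a+1}.$$
For complex $c=(c_a)_{|a|\le n+3}$ with $c_{-a}=\bar c_a$, define
$$G_{ij}=\sum_a\sigma_ac_{a+i}\bar c_{a+j}\quad(|i|,|j|\le2),\qquad Q(c)=\mathcal C(G,G),$$
where
$$\mathcal C(G,\tilde G)=\sum_{i,j,l,m\in\{-1,0,1\}}k_ik_jk_lk_m\,G_{i+l,\,j+m}\,\tilde G_{j-l,\,i-m}.$$
Equivalently, $\mathcal C$ is obtained from
$$\Psi=k(x_1/x_3)\,k(x_1/x_4)\,k(x_2/x_3)\,k(x_2/x_4)$$
by replacing $x_1^ix_2^{-j}x_3^{i'}x_4^{-j'}$ with $G_{ij}\tilde G_{i'j'}$. Since $G_{-i,-j}=\bar G_{ij}$, the form $Q$ is real. It is positive when $c_0$ is the only nonzero coefficient.

**Lemma F.1 (A contraction estimate).** *Let $T$ be a contraction on a Hilbert space, let $\|v\|=1$, and put*
$$U=v\otimes T^2v+b\,Tv\otimes Tv+T^2v\otimes v.$$
*Then $\|T^8v\|\le C\|U\|$ for an absolute constant $C$.*

*Proof.* Put $\eta=\|Tv\|$ and $\lambda_j=\langle T^jv,v\rangle$, and write $Tv=\lambda_1v+w$ with $w\perp v$. Projecting both factors of $U$ onto $v^\perp$ gives $\|w\|^2\le\|U\|$. Pairing $U$ with $v\otimes v$ gives $|2\lambda_2+b\lambda_1^2|\le\|U\|$. Since $|\lambda_2-\lambda_1^2|\le\|w\|$ and $\|U\|\le4$, these bounds imply $\eta^4=O(\|U\|)$.

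Pairing only the first factor with $v$ gives $\|T^2v+b\lambda_1Tv+\lambda_2v\|\le\|U\|$. As $|\lambda_1|,|\lambda_2|\le\eta$, applying $T^j$ yields
$$\|T^{j+2}v\|\le\|U\|+3\eta\|T^jv\|.$$
Four iterations give $\|T^8v\|\le40\|U\|+81\eta^4$. ∎

**Proposition F.2 (Nonnegativity).** *There is $n_0$ such that $Q\ge0$ for all $n\ge n_0$ and $b\in[1,2]$.*

*Proof.* Otherwise there is a sequence of triples $(n,b,c)$ with $n\to\infty$ and $Q(c)<0$. We pass to subsequences freely, and assume that $b$ converges.

*Step 1: the mass moves to the band edges.* Let $\psi\in(\mathbb C^2)^{\otimes(2n+6)}$ have entry $c_{w-n-3}$ at each binary string of weight $w$. Rescale $c$ so that $\|\psi\|=1$. At strings of weights $3+i$ and $3+j$, the partial trace onto six factors has entry
$$\Gamma_{ij}=\sum_aB_ac_{a+i}\bar c_{a+j},\qquad\text{and}\qquad G_{ij}=\sum_lk_l\Gamma_{i+l,j+l}.$$
Put $K(x,y)=x^2+bxy+y^2$ and $\phi_i(u)=u_1^{2+i}u_0^{2-i}$. The de Finetti theorem and weak compactness give
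$$G_{ij}\to\int\phi_i\bar\phi_j\,d\nu.$$
Here $\nu$ is a nonzero measure on the unit sphere of $\mathbb C^2$, into which we absorbed the positive weight $K(|u_0|^2,|u_1|^2)$. Substitution gives
$$Q(c)\to\iint|K(u_1u_0',u_0u_1')|^2\,|K(u_1\bar u_1',u_0\bar u_0')|^2\,d\nu(u)\,d\nu(u').$$
The integrand is continuous and nonnegative, and it is positive at $u=u'$ unless $u_0u_1=0$. The limit is at most zero, so $\nu$ is supported on $\{u_0u_1=0\}$. After rescaling, $G_{2,2}=G_{-2,-2}\to1$ and all other entries of $G$ tend to zero.

*Step 2: removing the central frequencies.* Obtain $c'$ by setting $c_a=0$ for $|a|\le2$. Let $G'$ be its matrix, let $H=G-G'$, and put
$$y^2=H_{00}=\sum_{|a|\le2}\sigma_a|c_a|^2,\qquad z^2=\sum_{a=3}^6\sigma_a|c_a|^2.$$
Only coefficients with $|a|\le6$ enter $H$, and $\sigma_a/\sigma_0\to1$ for each fixed $a$. So $\|H\|=O(y^2+z^2)$, while $y^2+z^2\le G_{00}\to0$. Thus $G'$ has the same limit $G^\infty$ as $G$. Directly from the definition, $\mathcal C(G^\infty,H)=\mathcal C(H,G^\infty)=2H_{00}$. Therefore
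$$Q(c)=Q(c')+4y^2+o(1)(y^2+z^2).\tag{4}$$

*Step 3: a weighted shift.* For $|i|\le2$, define $v_i(a)=\sqrt{\sigma_a}\,c'_{a+i}$ on $1\le a\le n+1$. Let $G^+_{ij}=\langle v_i,v_j\rangle$, with the inner product linear in its first argument. Then $G'_{ij}=G^+_{ij}+G^+_{-j,-i}$. The symmetry of $\Psi$ under $x_1\leftrightarrow x_2$ and under $x_3\leftrightarrow x_4$ gives $Q(c')=4\,\mathcal C(G^+,G^+)$.

Let $Te_a=w_ae_{a+1}$ with $w_a^2=\sigma_{a+1}/\sigma_a$, and put $v=v_2$. Because the central coefficients of $c'$ vanish, $v_i=T^{2-i}v$. With $U$ defined from $T$ and $v$ as in Lemma F.1,
$$\tfrac14Q(c')=\sum_{i,j=0}^2k_{1-i}k_{1-j}\big\langle(T^i\otimes T^j)U,\ (T^j\otimes T^i)U\big\rangle.\tag{5}$$

Each $w_a^2$ is a weighted average of the ratios $B_{a'+1}/B_{a'}=(n-a')/(n+a'+1)$ with $|a'-a|\le1$ and $a'\le n$. Hence $\|T\|\le1$, and uniformly in $a$,
$$w_a^2=\frac{(n-a)_+}{n+a}+O(1/n).$$
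Let $\Pi$ project onto the indices $a\le(1-10^{-4})n$. For large $n$,
$$\|T(1-\Pi)\|\le\tfrac1{100},\qquad\|T^*(1-\Pi)\|\le\tfrac1{100},\qquad\|\Pi v\|\le200^8\|T^8v\|.$$

Since $G'\to G^\infty$, we have $\|Tv\|\to0$. Then $\|T^4v\|\to0$ as well, so $\|v\|\to1$ and $\|U\|\to0$. Lemma F.1 gives $\|\Pi v\|=O(\|U\|)$. Also $\Pi T=\Pi T\Pi$, so $\|\Pi T^jv\|\le\|\Pi v\|$. Consequently,
$$z\le\|\Pi T^2v\|=O(\|U\|),\qquad\|(\Pi\otimes\Pi)U\|\le4\|\Pi v\|^2=O(\|U\|^2).$$

*Step 4: the leading term dominates.* The term $i=j=0$ of (5) is $\|U\|^2$, and the other weights sum to at most 15. For $(i,j)\ne(0,0)$, both $T^{*j}T^i$ and $T^{*i}T^j$ are contractions with norm at most $1/100$ on the range of $1-\Pi$. Their tensor product has norm at most $1/50$ on the range of $1-\Pi\otimes\Pi$. Each remaining inner product therefore has modulus at most $\|U\|^2/50+O(\|U\|^3)$.

It follows that $Q(c')\ge2\|U\|^2$ for large $n$. Since $z=O(\|U\|)$, equation (4) gives $Q(c)\ge0$ for large $n$, a contradiction. ∎

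### F.2 Proof of Theorem 5

**(a)** Fix $n=n_0$ and $L_0=2n_0+7$. Take $b=2\cos(\pi/L)$, and put
$$\xi_j=e^{2\pi\mathrm ij/L},\qquad c_a=\sum_{j\in\mathbb Z_N}f_j\xi_j^a\qquad(|a|\le n+3).$$
These are distinct Fourier coefficients within the band, so $f\mapsto c$ is onto. By Proposition F.2, $E(f)=\frac12\|f\|^2+Q(c)$ has degree four and, up to an additive constant, is the energy of a positive density.

The translation $\tau_s$ multiplies $c_a$ by $e^{2\pi\mathrm ias/L}$. These phases cancel in every term of $Q$, so the density is stationary.

Put $\sigma(x)=\sum_a\sigma_ax^a$, which is divisible by $k(x)$. Expanding $Q$ gives
$$Q=\sum_{j_1,\dots,j_4}\sigma(\xi_{j_1}/\xi_{j_2})\,\sigma(\xi_{j_3}/\xi_{j_4})\,\Psi(\xi_{j_1},\dots,\xi_{j_4})\,f_{j_1}f_{j_2}f_{j_3}f_{j_4}.$$
Each coefficient contains a factor $k$ for all six pairs of sites. Moreover, $k(\xi_r)=0$ for $r\equiv(L\pm1)/2\pmod L$. So no monomial of $E$ contains two sites at such a lag. The density factorizes accordingly, and these lags are missing.

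**(b)** Let $k=2\lfloor q/4\rfloor$ and
$$h_0(t)=\left(\frac{\sin(\pi t/k)}{\pi t/k}\right)^k\ge0.$$
Its Fourier transform is supported in $[-\pi,\pi]$. Its $N$-periodization is therefore band-limited, with sample norm at least one. Divide the periodization by this norm to obtain a unit vector $h$, and set
$$E(f)=\tfrac12\|f\|^2+\varepsilon\Phi(f)+\text{const},\qquad\Phi(f)=\int_0^N\sin\langle\tau_sh,f\rangle\,ds.$$
For small $\varepsilon$, this energy satisfies the hypotheses of Theorem 3 with $\alpha=1/2$ and $\beta=2$.

*Leakage.* We have $|\partial_i\partial_j\Phi|\le\sum_l(h_0*h_0)(i-j+lN)$. Poisson summation gives $\sum_{r\in\mathbb Z}h_0(r-s)=\int h_0\le k$. The bound $h_0(t)\le(k/\pi|t|)^k$ gives $\int_{|t|>k}h_0\le4\pi^{-k}$. If $|r|>q\ge2k$, one of $|s|$ and $|r-s|$ exceeds $k$. Hence $\sum_{|r|>q}(h_0*h_0)(r)\le8k\pi^{-k}$, and
$$\ell_q\le64\varepsilon^2k^2\pi^{-2k}\le16\varepsilon^2q^2\pi^{3-q}.$$

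*Negentropy.* Let $\mu$ be the law of the field, $\gamma$ the standard Gaussian, and $\gamma_\varepsilon$ the Gaussian with the moments of $\mu$. Then $D=\mathrm{KL}(\mu\|\gamma)-\mathrm{KL}(\gamma_\varepsilon\|\gamma)$. Let $\Phi_j$ be the Hermite component of $\Phi$ of degree $j$ in $L^2(\gamma)$. For fixed $N$, expanding in $\varepsilon$ gives
$$\mathrm{KL}(\mu\|\gamma)=\tfrac{\varepsilon^2}2\sum_{j\ge1}\|\Phi_j\|^2+O(\varepsilon^3),\qquad\mathrm{KL}(\gamma_\varepsilon\|\gamma)=\tfrac{\varepsilon^2}2\big(\|\Phi_1\|^2+\|\Phi_2\|^2\big)+O(\varepsilon^3).$$
The cubic Hermite component of $\sin x$ is $-e^{-1/2}(x^3-3x)/6$, so
$$\|\Phi_3\|^2=\frac N{6e}\int_0^N\langle\tau_sh,h\rangle^3\,ds.$$
The integrand is nonnegative. Band-limiting gives $\langle\tau_sh,h\rangle\ge\cos\pi s\ge1/2$ for $|s|\le1/3$, so $\|\Phi_3\|^2\ge N/(72e)$. Thus $D/d\ge\varepsilon^2/400$ for sufficiently small $\varepsilon>0$. Combining this with the leakage bound proves (b). ∎
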